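\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\logit}{\operatorname{logit}}

\title{Sparse, online estimation of tangent filters with application to efficient mapping in logarithmically many laps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online estimation in state-space models whose parameter is a large map, observed during $n$ laps of a route with $T$ stages. We construct an unbiased particle estimator of the score whose expected cost per observation does not depend on $T$. The resulting recursive maximum likelihood algorithm recovers every local parameter at the rate $n^{-1/2}$, uniformly in $T$. Local accuracy does not give an accurate map, because bias accumulates along the route: even the exact maximum likelihood estimator can need of the order of $T$ laps to approach the Cram\'er--Rao bound. Our main result is a one-pass estimator, again with bounded cost per observation, whose mean square error matrix is within a factor $1+\epsilon$ of this bound, in every direction, after $C_\epsilon\log T$ laps. The logarithmic order cannot be improved by any estimator. The results hold for strongly mixing, analytic models with nondegenerate information, given a locally accurate initial map.
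\end{abstract}

\section{Introduction}

A \emph{state-space model} (SSM) describes a stream of observations through a hidden Markov chain. Its parameters can be learnt online by \emph{recursive maximum likelihood} (RML), which moves the current estimate along the gradient of the predictive log-likelihood of each new observation. This gradient is a functional of the \emph{tangent filter}, the derivative of the filter with respect to the parameter.

Olsson and Westerborn Alenl\"ov \cite{OW} gave a stable estimator of the tangent filter whose cost is linear in the number of particles. They proposed the associated RML algorithm for \emph{simultaneous localisation and mapping} (SLAM), where the hidden state is the pose of a robot and the parameter lists the positions of landmarks. In their experiment the robot drives repeatedly round a loop with nine landmarks. They left the convergence of the algorithm open.

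The present paper asks what this approach can achieve when the map is large. There are two obstacles. The first is computational. In \cite{OW} each particle carries a vector as long as the parameter, so the cost of one observation grows with the map.

The second is statistical, and it remains when the likelihood is computed exactly. The robot measures only local quantities, and a long distance is a sum of many of them. After $n$ laps, each local maximum likelihood estimate typically has a standard deviation of order $n^{-1/2}$ and a bias of order $n^{-1}$. Over $T$ stages the random errors add up to $(T/n)^{1/2}$, whereas the biases add up to $T/n$. The bias thus dominates until the number of laps is comparable to the length of the route. We show that both obstacles can be removed.

\subsection{Previous work}

Particle approximations of tangent filters were developed in \cite{PDS,DDS,OW}, and non-asymptotic stability bounds for the underlying smoothers are given in \cite{DC}. Tadi\'c and Doucet \cite{TD} prove that particle RML of quadratic cost approaches a neighbourhood of the stationary points, with a radius that shrinks as the number of particles grows. Le Corff and Fort \cite{LF} prove convergence of an online EM algorithm with growing blocks and particle numbers. Unbiased smoothers, and hence unbiased scores, are constructed in \cite{JLS,LSV}. These results concern a parameter of fixed dimension.

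Online particle-based parameter estimation has been tested on SLAM in \cite{MFC,LF,OW,MMO}. The constant-time SLAM methods of \cite{LN,SEIF} are built on linear or linearised Gaussian models. We know of no earlier efficiency result for non-Gaussian SLAM that is uniform in the size of the map.

The accumulation of bias is a form of the incidental parameter problem \cite{NS}. For panels of independent units, corrections of a fixed order \cite{HN,DJ} allow the number of parameters to grow polynomially in the number of replicates. Higher-order bias reduction for smooth functionals is developed in \cite{Kol,KL}, for dimensions below the number of independent observations. Here the dimension may be exponential in the number of independent laps, neighbouring parameters interact through the hidden chain, and the likelihood is intractable.

\subsection{Our contribution}

We obtain four results.
\begin{itemize}
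\item The score increment has a bounded, unbiased and sparse estimator, built from four particle paths, whose expected cost is independent of $T$ (Theorem~\ref{thm:score}).
\item RML driven by this estimator converges to the true parameter. Each local parameter has a sub-Gaussian error of size $n^{-1/2}$, uniformly in $T$ (Theorem~\ref{thm:rml}).
\item A one-pass correction of RML comes within a factor $1+\epsilon$ of the Cram\'er--Rao bound for \emph{every} linear functional of the map after $C_\epsilon\log T$ laps (Theorem~\ref{thm:main}). Its expected cost per observation is bounded, and reading out the map takes one sparse linear solve. This is the main result.
\item In an elementary model of the class, the maximum likelihood estimator needs of the order of $T$ laps to come within a constant factor of the bound, and every estimator needs of the order of $\log T$ (Theorem~\ref{thm:lower}).
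\end{itemize}

Several tools are borrowed. We use random truncation of series \cite{RG}, divide-and-conquer rejection sampling (compare \cite{AD}), a cancellation between replicas in the spirit of disagreement percolation \cite{vdB}, the Monte Carlo matrix inversion of von Neumann and Ulam \cite{FL}, and the exponential weights of Combes and Thomas \cite{CT}. Evaluating Taylor terms on independent subsamples is also known; see \cite{KL}. The lower bound uses moment-matching priors, as in \cite{CL,WY}. The main new step is to show that the expected score has an inverse whose Taylor coefficients are local and can be sampled cheaply, at all orders and uniformly in $T$.

\subsection{Outline}

Section~\ref{sec:prelim} introduces the model and notation. Section~\ref{sec:main} presents the algorithms and their properties. Section~\ref{sec:slam} treats SLAM and the lower bounds, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{sec:proofs}.

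\section{Preliminaries}\label{sec:prelim}

\subsection{State-space models with local parameters}

Fix $T\ge2$ and a point $x_0$ of a measurable state space. A \emph{lap} is a process $\{(X_t,Y_t)\}_{t=1}^T$, started from $X_0=x_0$, in which $(X_t,Y_t)$ has, given the past, the distribution
\[
q_t(\delta_t;X_{t-1},x',y)\,\lambda_t(\rmd x',\rmd y),\qquad
\lambda_t(\rmd x',\rmd y)=\nu_t(\rmd y)\,\mu_t(y,\rmd x').
\]
Here $\nu_t$ is a probability measure, $\mu_t$ is a Markov kernel, and $\delta_t\in\R^p$ is the \emph{local parameter} of stage $t$. Only $Y_{1:T}$ is observed. In an ordinary SSM, $q_t$ is the product of a transition density and an emission density.

We regard $\delta=(\delta_t)$ as a vector indexed by $\mathsf I=\{1,\dots,T\}\times\{1,\dots,p\}$. We write $[i]$ for the stage of $i\in\mathsf I$ and set $d(i,j)=|[i]-[j]|$. The Euclidean, maximum and spectral norms are $|\cdot|$, $|\cdot|_\infty$ and $\|\cdot\|$.

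The data are $n$ independent laps generated under $\delta_*=A\theta_*$. The vector $\theta_*$ is the unknown \emph{map}, and $A$ is any known matrix of full column rank. Let $s(\delta)$ be the gradient in $\delta$ of the log-likelihood of one lap. The Fisher information matrices of one lap are
\[
M(\delta)=\E_\delta[s(\delta)s(\delta)^\top],\qquad M_*=M(\delta_*),\qquad \mathcal I=A^\top M_*A .
\]

\begin{assumption}\label{ass:model}
There is $\rho\ge2$ such that each function $v\mapsto q_t(v;x,x',y)$ is holomorphic on $\{v\in\mathbb C^p:|v|_\infty<2\}$, with modulus at most $\rho$. For real $v$ in this set, $q_t(v;x,\cdot,\cdot)$ is a probability density with respect to $\lambda_t$ and is at least $1/\rho$.
\end{assumption}

\begin{assumption}\label{ass:info}
There is $\kappa\in(0,1]$ such that $M(0)\succeq\kappa\,\Id$.
\end{assumption}

The two-sided bound is a strong mixing condition of the kind used in \cite{DDS,OW,TD}. The radius $2$ only fixes the unit of length. Throughout, $c$ and $C$ are positive constants that depend only on $(p,\rho,\kappa)$ and may change from line to line. In particular, \emph{they do not depend on $T$, $n$ or $A$}.

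The algorithms may use $(p,\rho,\kappa)$. We charge one unit for an arithmetic operation, a memory access, a draw from the uniform law or from $\nu_t$ or $\mu_t(y,\cdot)$, and an evaluation of $q_t$ (also at complex $v$) or of its gradient.

\subsection{Tangent filters}

Let $\phi_t$ be the law of $X_t$ given $Y_{1:t}$ and let $\eta_t=\nabla_\delta\phi_t$ be the tangent filter. Put $\bar q_t(x)=\int q_t(\delta_t;x,x',Y_t)\,\mu_t(Y_t,\rmd x')$. Then
\[
s(\delta)=\sum_{t=1}^T\zeta_t,\qquad
\zeta_t=\frac{\phi_{t-1}(\nabla\bar q_t)+\eta_{t-1}(\bar q_t)}{\phi_{t-1}(\bar q_t)} .
\]
Through $\eta_{t-1}$, the increment $\zeta_t$ has components in all the stages $1,\dots,t$.

We expand $\zeta_t$ over windows. For a path $x_{a:b}$ and $a\le u\le b$, write $q_u(x)=q_u(\delta_u;x_{u-1},x_u,Y_u)$, where $x_{a-1}$ is read as $x_0$. Put $h_u(x)=\nabla_{\delta_u}\log q_u(x)$, and $h_u(x)=0$ if $u\notin[a,b]$. Define a probability measure $P_{a,b}$ and its normalising constant $Z_{a,b}$ by
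\[
P_{a,b}(\rmd x_{a:b})=Z_{a,b}^{-1}\prod_{u=a}^b q_u(x)\,\mu_u(Y_u,\rmd x_u).
\]
For $a>b$ the path is empty and $Z_{a,b}=1$. Since $Z_{1,t}$ is the likelihood of $Y_{1:t}$, telescoping gives
\begin{equation}\label{eq:windows}
\zeta_t=\sum_{a=1}^t\Psi_{a,t},\qquad
\Psi_{a,b}=\nabla_\delta\log\frac{Z_{a,b}\,Z_{a+1,b-1}}{Z_{a+1,b}\,Z_{a,b-1}} .
\end{equation}
The vector $\Psi_{a,b}$ depends on the data only through $Y_{a:b}$ and vanishes outside the stages $a,\dots,b$.

\subsection{Local tensors and their samplers}

A \emph{tensor of order $r$} is a real array $D(i;i_1,\dots,i_r)$ indexed by $\mathsf I^{r+1}$. It acts on $r$ vectors by
\[
D[z^1,\dots,z^r]_i=\sum_{i_1,\dots,i_r}D(i;i_1,\dots,i_r)\,z^1_{i_1}\cdots z^r_{i_r}.
\]
An \emph{$(\alpha,v)$-sampler} of $D$ is a randomised procedure that, given $i$, returns a weight $w$ and indices $\iota_{1:r}$ such that
\[
\E[w\,\mathbf 1\{\iota_{1:r}=i_{1:r}\}]=D(i;i_{1:r}),\qquad
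\E\big[w^2e^{2\alpha\max_l d(i,\iota_l)}\big]\le v^2 .
\]
Its \emph{cost} is the largest expected cost over $i$. If such a sampler exists then, for all $i$, $j$ and $l$,
\begin{equation}\label{eq:local}
\sum_{i_{1:r}}|D(i;i_{1:r})|\le v,\qquad
\sum_{i_{1:r}:\,i_l=j}|D(i;i_{1:r})|\le v\,e^{-\alpha d(i,j)} .
\end{equation}

Samplers can be combined. To sample a sum, pick a term at random and divide its weight by the probability of picking it. To sample a composition $D[D^1[\,\cdot\,],\dots,D^r[\,\cdot\,]]$, run the sampler of $D$, run that of each $D^l$ independently from $\iota_l$, and multiply the weights. By the triangle inequality for $d$, composition keeps $\alpha$ and multiplies the constants $v$. The costs add.

\section{Tangent filter and parameter estimation: main results}\label{sec:main}

\subsection{Sparse estimation of the score increments}

We pick one term of \eqref{eq:windows} at random and estimate its four gradients by one exact draw each. The resulting alternating sum is not small, although its mean is. We therefore multiply it by a factor that decays geometrically with the length of the window and leaves the mean unchanged. Let $\sigma=(1-\rho^{-8})^{1/2}$ and $\omega_l=(1-\sigma)\sigma^l$ for $l\ge0$.

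\medskip\noindent\textbf{Algorithm 1} (input: $\delta$ and $Y_{1:t}$).
\begin{algorithmic}[1]
\State draw $l$ with probability $\omega_l$; if $l\ge t$, return $\hat\zeta_t=0$
\State set $a\gets t-l$ and $b\gets t$
\State draw independent paths $\xi^{ef}\sim P_{a+e,\,b-f}$ for $e,f\in\{0,1\}$
\State set $c_v\gets\prod_{e,f}\{\rho\,q_v(\xi^{ef})\}^{-1}$ for $v\in V=\{a+2,\dots,b-1\}$
\State for $u\in[a,b]$, set block $u$ of $\hat\Psi_{a,b}$ to $\displaystyle\sum_{e,f}(-1)^{e+f}h_u(\xi^{ef})\prod_{v\in V\setminus\{u\}}(1-c_v)$
\State return $\hat\zeta_t=\hat\Psi_{a,b}/\omega_l$, all other blocks being zero
\end{algorithmic}
\medskip

In line 3, the two halves of a path are drawn recursively and joined by an accept-reject step; see Appendix~\ref{sec:proof:score}.

\subsection{Recursive maximum likelihood and its correction}

Let $\Pi$ clip each coordinate to $[-r_0,r_0]$, where $r_0>0$ is a small constant. During lap $j$ we run Algorithm~1 at the parameter $\delta^{(j-1)}$ and accumulate $\hat s^{(j)}=\sum_t\hat\zeta_t$. The RML recursion is
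\begin{equation}\label{eq:rml}
\delta^{(j)}=\Pi\Big(\delta^{(j-1)}+\frac{4}{\kappa j}\,\hat s^{(j)}\Big),\qquad \delta^{(0)}=0 .
\end{equation}

To remove the bias, we freeze the parameter at a value $\delta$ and consider the expected score
\[
m_\delta(\Delta)=\E_{\delta+\Delta}[s(\delta)] .
\]
Further laps give unbiased estimates of $m_\delta(\delta_*-\delta)$. It remains to invert $m_\delta$ without introducing bias, and the following result makes this possible.

\begin{proposition}\label{prop:inverse}
There are constants $\alpha,r_1>0$ and $C_1,C_2\ge1$ with the following properties.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass:model}, let $|\delta|_\infty\le1/2$. There are tensors $D_r$ of order $r$, with $D_1=M(\delta)$, such that
\[
m_\delta(\Delta)=\sum_{r\ge1}D_r[\Delta,\dots,\Delta]\qquad\text{for }|\Delta|_\infty\le1/(2C_1).
\]
Each $D_r$ has an $(\alpha,C_1^r)$-sampler of cost at most $Cr$.
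\item[(ii)] Under Assumptions~\ref{ass:model} and~\ref{ass:info}, let $|\delta|_\infty\le r_1$. Then $M(\delta)\succeq(\kappa/2)\Id$. There are tensors $\Gamma_k$ of order $k$, with $\Gamma_1=M(\delta)^{-1}$, such that
\begin{equation}\label{eq:inverse}
\Delta=\sum_{k\ge1}\Gamma_k[m_\delta(\Delta),\dots,m_\delta(\Delta)]\qquad\text{for }|\Delta|_\infty\le2r_1.
\end{equation}
Each $\Gamma_k$ has an $(\alpha,C_2^k)$-sampler of cost at most $Ck$.
\end{enumerate}
\end{proposition}

If the $k$ arguments of $\Gamma_k$ are estimated from $k$ different batches of laps, the $k$th term of \eqref{eq:inverse} is estimated without bias. The series converges geometrically, so about $\log(nT)$ terms make the bias negligible even after summation along the route. By locality, the size of a batch need not grow with $T$. This is why logarithmically many laps suffice.

Given an integer \emph{precision parameter} $N$, put
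\[
n_0=\lceil n/N\rceil,\qquad J=\lfloor(n-n_0)/N\rfloor,\qquad K=\lceil\log(nT)\rceil .
\]

\noindent\textbf{Algorithm 2.}
\begin{algorithmic}[1]
\State run \eqref{eq:rml} on the first $n_0$ laps; set $\delta\gets\delta^{(n_0)}$ and $S\gets0\in\R^{\mathsf I}$
\For{$j\gets1,\dots,J$}
\State during the next $N$ laps, run Algorithm 1 at $\delta$, $N$ times per observation
\State set $z^j\gets N^{-2}\times$ (the sum of all these outputs)
\If{$j\ge K$}
\For{each $i\in\mathsf I$, $N^2$ times independently}
\State draw $k\ge1$ with probability $2^{-k}$
\If{$k\le K$}
\State draw $(w,\iota_{1:k})$ from the sampler of $\Gamma_k$ at $i$
\State set $S_i\gets S_i+2^kw\,z^{j}_{\iota_1}z^{j-1}_{\iota_2}\cdots z^{j-k+1}_{\iota_k}$
\EndIf
\EndFor
\EndIf
\EndFor
\State set $\hat\delta\gets\delta+S/\{N^2(J-K+1)\}$
\State return $\hat\theta=(A^\top\hat MA)^{-1}A^\top\hat M\hat\delta$
\end{algorithmic}
\medskip

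The banded matrix $\hat M$ in the last line is obtained by simulation at $\delta$. For each row $i$, make $n$ draws $(w,\iota)$ from the sampler of $D_1$, and let entry $(i,j)$ be the average of
\[
w\,\mathbf 1\{\iota=j,\ |w|\le\sqrt N,\ d(i,j)\le\sqrt N\}.
\]
Then symmetrise. If the spectrum is not contained in $(\kappa/4,2\Lambda)$, replace the matrix by $\Id$. Here $\Lambda\ge1$ is a constant bounding $\|M(\delta)\|$, which exists by \eqref{eq:local}. Two banded Cholesky factorisations perform this test.

\subsection{Theoretical results}

\subsubsection{Results on convergence}

\begin{theorem}\label{thm:score}
Let Assumption~\ref{ass:model} hold and let $|\delta|_\infty\le1/2$. For every observation record, Algorithm~1 has expected cost at most $C$ and its output has mean $\zeta_t$. Moreover, $|\hat\zeta_{t,i}|\le C\sigma^{|t-[i]|}$ for all $i\in\mathsf I$.
\end{theorem}

\begin{theorem}\label{thm:rml}
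Let Assumptions~\ref{ass:model} and~\ref{ass:info} hold. If $r_0$ is small enough, depending only on $(p,\rho,\kappa)$, and $|\delta_*|_\infty\le r_0$, then the recursion \eqref{eq:rml} satisfies
\[
\E\exp\big(c\,j\,|\delta^{(j)}_i-\delta_{*,i}|^2\big)\le C\qquad(i\in\mathsf I,\ j\ge1).
\]
Consequently $\E|\delta^{(j)}-\delta_*|_\infty^2\le C\log T/j$, and $\delta^{(j)}\to\delta_*$ almost surely.
\end{theorem}

\subsubsection{Results on efficiency}

Let $\bar s_n$ be the average of $s(\delta_*)$ over all $n$ laps, and put
\[
\theta^\circ=\theta_*+\mathcal I^{-1}A^\top\bar s_n .
\]
This oracle uses the unknown parameter and the exact tangent filter. It is unbiased, and its covariance is exactly the Cram\'er--Rao bound $(n\mathcal I)^{-1}$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:model} and~\ref{ass:info} hold. There are $r_0$, $N_0$ and $C$, depending only on $(p,\rho,\kappa)$, with the following property. If
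\[
|A\theta_*|_\infty\le r_0,\qquad N\ge N_0,\qquad n\ge N^3\log(nT),
\]
then the output of Algorithm~2 satisfies
\begin{equation}\label{eq:oracle}
\E\big[(\hat\theta-\theta^\circ)(\hat\theta-\theta^\circ)^\top\big]\preceq\frac CN\,(n\mathcal I)^{-1},
\end{equation}
and hence
\begin{equation}\label{eq:mse}
\E\big[(\hat\theta-\theta_*)(\hat\theta-\theta_*)^\top\big]\preceq\Big(1+\frac C{\sqrt N}\Big)(n\mathcal I)^{-1}.
\end{equation}
The pair $(\hat\delta,\hat M)$ is computed in one pass, at an amortised expected cost of at most $CN$ per observation. Between laps, at most $CT\{\log(nT)+\sqrt N\}$ numbers are stored.
\end{theorem}

For a fixed $N$ of order $\epsilon^{-2}$, the condition on $n$ holds as soon as $n\ge C_\epsilon\log T$. Since \eqref{eq:mse} is a matrix inequality, it covers all linear functionals of the map, whatever the conditioning of $\mathcal I$.

\begin{corollary}\label{cor:clt}
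In the setting of Theorem~\ref{thm:main}, for every $a\ne0$, the law of
\[
\sqrt n\,a^\top(\hat\theta-\theta_*)\big/(a^\top\mathcal I^{-1}a)^{1/2}
\]
is within Kolmogorov distance $CN^{-1/3}$ of the standard Gaussian law.
\end{corollary}

\section{Application to simultaneous localisation and mapping}\label{sec:slam}

\subsection{Two models}

A robot that knows its heading follows a route $\ell_0=0,\ell_1,\dots,\ell_T$ through the landmarks $0,\dots,L$. The route visits all of them and may cross itself in any way. The robot has a nominal map, and $\theta^\ell\in\R^2$ is the correction to the nominal position of landmark $\ell$, with $\theta^0=0$. The local parameters are
\[
\delta_t=\theta^{\ell_t}-\theta^{\ell_{t-1}},
\]
so $A$ is an incidence matrix. The condition $|A\theta_*|_\infty\le r_0$ concerns single legs only, and the error of the nominal map may grow linearly with distance.

All loops are closed in the last line of Algorithm~2. The matrix $A^\top\hat MA$ is sparse and is within constant factors of the grounded Laplacian of the route, so the nearly linear time solvers of \cite{ST} can serve as preconditioners.

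Below, the motion errors $W_t$ are independent, each with two independent standard logistic coordinates.

\paragraph{A free-running robot.} The position evolves as $\Xi_t=\Xi_{t-1}+u_t+W_t$, where the command $u_t$ is any function of earlier readings. The reading $R_t$ is the position of landmark $\ell_t$ relative to $\Xi_t$, plus an error $X_t$. These errors are bounded, independent of everything else, and identically distributed with an arbitrary known law. Each lap starts at landmark $0$, with $R_0=X_0=0$. Subtracting the nominal leg from $R_t-R_{t-1}+u_t$ gives the equivalent observations
\[
Y_t=\delta_t-W_t+X_t-X_{t-1}.
\]
The position of the robot need not mix.

\paragraph{A homing robot with a nonlinear sensor.} Let $X_t$ be the position relative to landmark $\ell_t$ on arrival. The robot takes a reading $Y_t\sim G(X_t,\cdot)$ from an arbitrary sensor $G$. It then homes in on the landmark, up to a residual $\gamma f(X_t)$ with $|f|_\infty\le1/4$, and drives the next nominal leg. Thus
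\[
X_t=\gamma f(X_{t-1})-\delta_t+W_t .
\]
Call $G$ \emph{informative} if a single reading taken at $W_1-v$ has nonsingular Fisher information for $v$ at $v=0$.

\begin{proposition}\label{prop:slam}
The free-running model satisfies Assumptions~\ref{ass:model} and~\ref{ass:info}, with constants independent of the route. So does the homing model, if $G$ is informative and $|\gamma|$ is below a threshold that depends only on $G$. A range and bearing sensor with additive Gaussian errors is informative.
\end{proposition}

\subsection{Lower bounds}

Consider the homing robot on a line, with $\gamma=0$ and $\ell_t=t$, and suppose that it only senses whether it has fallen short of the landmark. The $Y_t$ are then independent Bernoulli variables with log-odds $\delta_t$. Taking a trivial hidden state and uniform $\nu_t$, we see that both assumptions hold, with $\kappa=1/4$.

We wish to estimate the far end of the map, $\theta^T=\sum_t\delta_t$. When $|\delta|_\infty\le1$, its Cram\'er--Rao bound lies between $4T/n$ and $6T/n$.

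\begin{theorem}\label{thm:lower}
Fix $r\in(0,1]$. There are $c_r,C_r>0$ such that the following hold in this model for all $n\ge1$ and $T\ge2$.
\begin{enumerate}
\item[(i)] The maximum likelihood estimator over $\{|\delta|_\infty\le r\}$ satisfies
\[
\sup_{|\delta|_\infty\le r}\E_\delta(\hat\theta^T_{\mathrm{ML}}-\theta^T)^2\ge c_r\,T^2/n^2 .
\]
\item[(ii)] Every estimator $\tilde\theta^T$, possibly randomised, satisfies
\[
\sup_{|\delta|_\infty\le r}\E_\delta(\tilde\theta^T-\theta^T)^2\ge T^2e^{-C_rn}.
\]
\end{enumerate}
\end{theorem}

Maximum likelihood therefore misses the bound by a factor of order at least $T/n$. With $n\le\log T/(2C_r)$ laps, every estimator misses it by a factor of order at least $\sqrt T$. Thus the order $\log T$ in Theorem~\ref{thm:main} is optimal over the class, regardless of computational cost.

\begin{remark}
Analyticity cannot be replaced by mere smoothness. Replace the logit by another smooth increasing function $\psi$ of the success probability, and let $E_n$ be the error of its best uniform approximation by polynomials of degree $n$ on the relevant interval. By duality, two priors with the same first $n$ moments can have $\psi$-means that differ by $2E_n$. The proof of (ii) then gives the lower bound $T^2E_n^2$. If a risk of order $T$ is attainable with $O(\log T)$ laps, then $E_n$ decays geometrically, and $\psi$ is analytic by Bernstein's theorem.
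\end{remark}

\section{Conclusion}\label{sec:conclusion}

Tangent filters can be used to learn a map of any size at a bounded cost per observation and with an arbitrarily small loss of statistical efficiency. Over the class considered, the number of laps required is of exact order $\log T$, whereas maximum likelihood can require of the order of $T$.

The results have limits. They assume independent laps and a nominal map that is accurate on each leg. The constants produced by the proofs are very large, and we make no claim about the practical speed of the algorithms as written. The local parameters must also depend linearly on the map. This excludes the version of SLAM in \cite{OW}, where the heading is unknown and the loop constraints are nonlinear. Whether logarithmically many laps suffice for well-connected maps in that setting remains open.

\appendix
\section{Proofs}\label{sec:proofs}

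By Cauchy's estimates and the lower bound on $q_t$, the first two derivatives of $\log q_t$ are bounded by $C$ when $|\delta|_\infty\le1/2$. This justifies all differentiation under integral signs below.

We also use two facts about a matrix $H$ with $|H(i,j)|\le ve^{-\alpha d(i,j)}$. Fix $i_0\in\mathsf I$, let $|\beta|\le\alpha/2$, and let $B_\beta$ be the diagonal matrix with entries $e^{\beta d(i_0,i)}$. Then
\begin{equation}\label{eq:schur}
\|H\|\le Cv,\qquad \|B_\beta HB_\beta^{-1}-H\|\le Cv|\beta|,
\end{equation}
where $C$ depends on $\alpha$ and $p$. Indeed, the spectral norm is at most the largest absolute row or column sum, and the entries of the second matrix are bounded by $v|\beta|\,d(i,j)\,e^{-\alpha d(i,j)/2}$.

\subsection{Proof of Theorem~\ref{thm:score}}\label{sec:proof:score}

Fix the observations. We first show that lines 3--5 of Algorithm~1 give, for any $a\le b$,
\begin{equation}\label{eq:psi}
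\E\hat\Psi_{a,b}=\Psi_{a,b},\qquad |\hat\Psi_{a,b}|_\infty\le C\sigma^{2(b-a)} .
\end{equation}
The bound holds because $\rho^{-8}\le c_v\le1$ and the product in line 5 has at least $b-a-3$ factors.

For the mean, fix $u\in[a,b]$ and expand
\[
\prod_{v\in V\setminus\{u\}}(1-c_v)=\sum_{F\subseteq V\setminus\{u\}}(-1)^{|F|}\prod_{v\in F}c_v .
\]
Since $\nabla_{\delta_u}\log Z_{a+e,b-f}=P_{a+e,b-f}(h_u)$, the empty set contributes block $u$ of $\Psi_{a,b}$.

Let $F$ be nonempty. Let $P^F_{ef}$ be the probability measure obtained from $P_{a+e,b-f}$ by deleting the factors $q_v$, $v\in F$, and renormalising. The product $\prod_{v\in F}c_v$ factorises over the four independent paths and cancels exactly these factors. Hence the contribution of $F$ is a multiple of
\begin{equation}\label{eq:alternating}
\sum_{e,f}(-1)^{e+f}P^F_{ef}(h_u).
\end{equation}
Pick $v\in F$. Under $P^F_{ef}$, the segments $x_{a+e:v-1}$ and $x_{v:b-f}$ are independent. The law of the first does not depend on $f$, and that of the second does not depend on $e$. If $u<v$, then $h_u$ involves only the first segment, so $P^F_{ef}(h_u)$ does not depend on $f$. If $u>v$, it involves only the second, so $P^F_{ef}(h_u)$ does not depend on $e$. In both cases \eqref{eq:alternating} vanishes. This proves \eqref{eq:psi}.

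Unbiasedness of $\hat\zeta_t$ now follows from \eqref{eq:windows}. Further, $|\hat\zeta_t|_\infty\le C\sigma^l$, and $\hat\zeta_{t,i}\ne0$ requires $l\ge|t-[i]|$. This gives the stated bound.

It remains to draw the paths. Let $P^\circ_{a,b}$ be $P_{a,b}$ with the factor $q_a$ deleted, so that $P^\circ_{a,a}=\mu_a(Y_a,\cdot)$. To draw from $P^\circ_{a,b}$, split the window into halves $[a,u-1]$ and $[u,b]$. Draw independently from $P^\circ_{a,u-1}$ and $P^\circ_{u,b}$, and accept the concatenation with probability $q_u/\rho\ge\rho^{-2}$; repeat until acceptance. The output has law $P^\circ_{a,b}$.

By Wald's identity, doubling the length multiplies the bound on the expected cost by at most a constant. The expected cost is therefore polynomial in $b-a+1$. One more rejection step, with acceptance probability $q_a/\rho$, gives $P_{a,b}$. As $l$ is geometric, the expected total cost is bounded. \qed

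\subsection{Proof of Proposition~\ref{prop:inverse}(i)}

The idea is to write $m_\delta(\Delta)_i$ as an expectation over a short simulated stretch of a lap.

Put $\varepsilon_0=1/(2\rho)$ and $\tilde q_u=(q_u-\varepsilon_0)/(1-\varepsilon_0)$. A lap can be generated as follows. Each stage is declared a \emph{renewal} with probability $\varepsilon_0$, independently. At a renewal, $(X_u,Y_u)$ is drawn from $\lambda_u$. At any other stage it is drawn from $\tilde q_u\lambda_u$, by rejection at bounded expected cost. The law of the renewals does not depend on the parameter.

Given $i$, draw $l$ and $l'$ independently from $\omega$, and set $a=[i]-l$ and $b=[i]+l'$. If $[a,b]\not\subseteq[1,T]$, return the weight zero. Otherwise let $a'$ be the last renewal at or before $a$, or $1$ if there is none. Generate the lap on $U=[a',b]$ under $\delta$, which requires nothing outside $U$. Compute $\hat\Psi_{a,b}$ from the simulated observations, and set
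\[
w_0=(\hat\Psi_{a,b})_i/(\omega_l\omega_{l'}).
\]
By \eqref{eq:psi}, $|w_0|\le C$. Moreover, $|U|$ is dominated by one plus a sum of three independent geometric variables.

For $u\in U$, define $e_u(v)=1$ if $u$ is a renewal, and otherwise
\[
e_u(v)=\frac{\tilde q_u(\delta_u+v;X_{u-1},X_u,Y_u)}{\tilde q_u(\delta_u;X_{u-1},X_u,Y_u)} .
\]
By \eqref{eq:windows}, \eqref{eq:psi} and a change of measure,
\begin{equation}\label{eq:tilt}
m_\delta(\Delta)_i=\E\Big[w_0\prod_{u\in U}e_u(\Delta_u)\Big],\qquad|\Delta|_\infty\le1 .
\end{equation}

We have $e_u(0)=1$, and $|e_u|\le C_0=2\rho^2+1$ on the closed unit polydisc. For a nonzero multi-index $\mathbf b$, the coefficient of $v^{\mathbf b}$ in $e_u$ is the mean of $\operatorname{Re}\{e_u(\tau)\tau^{-\mathbf b}\}$, where $\tau$ is uniform on the unit torus. A monomial of degree $r$ involves at most $r$ stages. Using an independent $\tau$ for each of them, we obtain an unbiased estimator of its coefficient in $\prod_ue_u(\Delta_u)$ that is bounded by $C_0^r$.

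The number of monomials of degree $r$ in $p|U|$ variables is
\[
\mathcal N_r=\binom{p|U|+r-1}{r}\le x^{-r}(1-x)^{-p|U|}\qquad\text{for every }x\in(0,1).
\]
The sampler of order $r$ picks one of them uniformly and returns its variables, in a fixed order and with multiplicity, as $\iota_{1:r}$. Its weight $w$ is $w_0\mathcal N_r$ times the estimated coefficient. Let $D_r$ be the tensor that it samples. Since $d(i,\iota_l)\le|U|$,
\[
\E\big[w^2e^{2\alpha\max_ld(i,\iota_l)}\big]\le C\,(C_0/x)^{2r}\,\E\big[(1-x)^{-2p|U|}e^{2\alpha|U|}\big].
\]
For small constants $x$ and $\alpha$, this is at most $C_1^{2r}$ for some $C_1$. The cost is at most $Cr$.

The same bounds show that, for $|\Delta|_\infty\le1/(2C_1)$, the Taylor series in \eqref{eq:tilt} may be integrated term by term. Its term of degree $r$ is $D_r[\Delta,\dots,\Delta]_i$. Finally, $m_\delta(0)=0$, and the Jacobian of $m_\delta$ is
\begin{equation}\label{eq:jacobian}
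m_\delta'(\Delta)=\Cov_{\delta+\Delta}\big(s(\delta),s(\delta+\Delta)\big).
\end{equation}
Hence $D_1=M(\delta)$. \qed

\medskip
The next lemma uses only Assumption~\ref{ass:model}, and its constants do not depend on $\kappa$.

\begin{lemma}\label{lem:cont}
Let $|\delta|_\infty,|\delta'|_\infty\le1/(4C_1)$ and $\varepsilon=|\delta-\delta'|_\infty$. Then
\[
\big\|\Cov_{\delta'}\big(s(\delta)-s(\delta')\big)\big\|\le C\varepsilon,\qquad
\|M(\delta)-M(\delta')\|\le C\sqrt\varepsilon .
\]
\end{lemma}

\begin{proof}
Each entry of the Hessian of $\log Z_{a,b}$ is the mean of a bounded function plus the covariance of two bounded functions. Together with \eqref{eq:psi}, this shows that $F_{a,b}=\Psi_{a,b}(\delta)-\Psi_{a,b}(\delta')$ satisfies, with $l=b-a$,
\[
|F_{a,b}|_\infty\le C\min\{(l+1)\varepsilon,\sigma^{2l}\}\le C\sqrt\varepsilon\,\sigma^{l/2}.
\]
The chain $(X_t,Y_t)$ satisfies Doeblin's condition with constant $1/\rho$. So two functions bounded by one, depending on windows at distance $g$ from each other, have covariance at most $2(1-1/\rho)^g$ in absolute value. A given stage lies in at most $l+1$ windows with $b-a=l$. Thus entry $(i,j)$ of the covariance matrix of $s(\delta)-s(\delta')=\sum_{a\le b}F_{a,b}$ is bounded by
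\[
C\varepsilon\sum_{l,l'\ge0}(l+1)(l'+1)\,\sigma^{(l+l')/2}(1-1/\rho)^{(d(i,j)-l-l')_+}\le C\varepsilon\,e^{-c\,d(i,j)} .
\]
The first claim follows from \eqref{eq:schur}.

For the second, note that $\|M(\delta')\|\le C$ by \eqref{eq:local} and \eqref{eq:schur}. By \eqref{eq:jacobian}, the first claim and the Cauchy--Schwarz inequality,
\[
\|m_\delta'(\delta'-\delta)-M(\delta')\|\le C\sqrt\varepsilon .
\]
By \eqref{eq:local}, entry $(i,j)$ of $m_\delta'(\delta'-\delta)-M(\delta)$ is bounded by $\sum_{r\ge2}rC_1^r\varepsilon^{r-1}e^{-\alpha d(i,j)}$. The norm of this matrix is therefore at most $C\varepsilon$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:inverse}(ii)}

By Lemma~\ref{lem:cont} and Assumption~\ref{ass:info}, the spectrum of $M=M(\delta)$ lies in $[\kappa/2,\Lambda]$ when $r_1$ is small. The constants in Steps 1 and 2 are unaffected if $r_1$ is decreased further.

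\emph{Step 1: a sampler of $M^{-1}$.} The symmetric matrix $H=\Id-M/\Lambda$ has norm at most $1-\kappa/(2\Lambda)$. By \eqref{eq:schur}, there are constants $\beta\in(0,\alpha/2]$ and $\varrho<1$ such that $\|B_\beta HB_\beta^{-1}\|\le\varrho$ for every centre $i_0$. Taking powers gives $|H^g(i,j)|\le\varrho^ge^{-\beta d(i,j)}$.

For a fixed row $i$, let $|y|_*=\sum_j|y_j|e^{\beta d(i,j)/2}$. We can choose a constant $g$ such that $|H^g(i,\cdot)|_*\le1/8$ for all $i$.

Combining samplers of $\Id$ and $M$ gives an $(\alpha,C)$-sampler of $H^g$ of bounded cost. Its constant may be large, and we reduce it by averaging. Let $y$ be the average of $n_1$ independent copies of the sparse vector $(w\mathbf 1\{\iota=j\})_j$. Then $y_j$ has mean $H^g(i,j)$ and standard deviation at most $Ce^{-\alpha d(i,j)}/\sqrt{n_1}$. By Minkowski's inequality, $(\E|y|_*^2)^{1/2}\le1/4$ for a large constant $n_1$.

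Now draw $\iota=j$ with probability $|y_j|e^{\beta d(i,j)/2}/|y|_*$, and return the weight
\[
\operatorname{sign}(y_\iota)\,e^{-\beta d(i,\iota)/2}\,|y|_* ;
\]
if $y=0$, return the weight zero. This is a $(\beta/2,1/4)$-sampler of $H^g$ of bounded cost.

Finally, in the identity
\[
M^{-1}=\Lambda^{-1}\sum_{l\ge0}\sum_{u=0}^{g-1}(H^g)^lH^u,
\]
pick $l$ with probability $2^{-l-1}$ and $u$ uniformly, and compose the samplers. The weighted second moment is at most $C\sum_l2^l16^{-l}$, and the cost is bounded. From now on we replace $\alpha$ by $\beta/2$, for which part (i) remains true.

\emph{Step 2: the tensors $\Gamma_k$.} Put $\Gamma_1=M^{-1}$ and, for $k\ge2$,
\begin{equation}\label{eq:recursion}
\Gamma_k=-M^{-1}\sum_{r=2}^k\ \sum_{\substack{k_1+\dots+k_r=k\\k_1,\dots,k_r\ge1}}D_r\big[\Gamma_{k_1}[\,\cdot\,],\dots,\Gamma_{k_r}[\,\cdot\,]\big],
\end{equation}
the $k$ arguments being distributed from left to right. Unfolding the recursion expresses $\Gamma_k$ as a sum over ordered rooted trees with $k$ leaves, in which every internal node has at least two children. A leaf carries $M^{-1}$, and a node with $r$ children carries $-M^{-1}D_r$.

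Such a tree has fewer than $2k$ nodes and fewer than $2k$ edges. By composition, its tensor has an $(\alpha,C^k)$-sampler of cost at most $Ck$. The depth-first walk round the tree, padded with zeros, encodes it injectively as a binary string of length $4k$. Draw a string of this length uniformly. If it encodes such a tree, run the sampler of that tree and multiply the weight by $16^k$; otherwise return the weight zero. This is an $(\alpha,C_2^k)$-sampler of $\Gamma_k$ of cost at most $Ck$.

\emph{Step 3: the inversion formula.} Let $|\Delta|_\infty\le2r_1$ and $z=m_\delta(\Delta)$, so that $|z|_\infty\le Cr_1$. For small $r_1$, the series $\Delta'=\sum_k\Gamma_k[z,\dots,z]$ converges absolutely by \eqref{eq:local}, and $|\Delta'|_\infty\le Cr_1$. We may likewise sum \eqref{eq:recursion} over $k$ and rearrange. This shows that $\Delta'$ is a fixed point of
\[
y\mapsto M^{-1}\Big(z-\sum_{r\ge2}D_r[y,\dots,y]\Big).
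\]
By part (i), so is $\Delta$. On a ball of radius $Cr_1$ containing both points, this map has Lipschitz constant $O(r_1)$ in the maximum norm, again by \eqref{eq:local}. Hence $\Delta'=\Delta$ when $r_1$ is small. \qed

\subsection{Proof of Theorem~\ref{thm:rml}}

Take $r_0\le r_1$ and fix $i_0\in\mathsf I$. Put
\[
B=B_{-\beta},\qquad \Delta_j=\delta_*-\delta^{(j)},\qquad V_j=|B\Delta_j|^2,
\]
with $\beta>0$ to be chosen. Given the past, the mean of $\hat s^{(j)}$ is $m_{\delta^{(j-1)}}(\Delta_{j-1})=\bar M\Delta_{j-1}$, where
\[
\bar My=\sum_{r\ge1}D_r[y,\Delta_{j-1},\dots,\Delta_{j-1}] .
\]
By \eqref{eq:local}, entry $(i,i')$ of $\bar M-M(\delta^{(j-1)})$ is bounded by $Cr_0e^{-\alpha d(i,i')}$. So \eqref{eq:schur} gives
\[
\|B\bar MB^{-1}-M(\delta^{(j-1)})\|\le C(r_0+\beta)\le\kappa/4
\]
for small constants $r_0$ and $\beta$. Therefore $(B\Delta_{j-1})^\top B\bar M\Delta_{j-1}\ge\kappa V_{j-1}/4$.

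Theorem~\ref{thm:score} gives $|\hat s^{(j)}|_\infty\le C$. The entries of $B$ are summable uniformly in $T$, so $|B\hat s^{(j)}|\le C$ and $V_j\le C$. Clipping moves no coordinate away from $\delta_*$. Expanding the square in \eqref{eq:rml} thus yields
\[
jV_j\le(j-2)V_{j-1}+\chi_j+C_3/j,
\]
where $\chi_j$ has conditional mean zero and $|\chi_j|\le C_3\sqrt{V_{j-1}}$, for a constant $C_3$.

We conclude by an induction on moment generating functions, as in \cite{HLPR}. Let $c=C_3^{-2}$ and $a_j=\log\E e^{cjV_j}$. For $j\ge2$, Hoeffding's lemma and then Jensen's inequality give
\[
a_j\le\log\E e^{c(j-3/2)V_{j-1}}+\frac{cC_3}j\le\Big(1-\frac1{2(j-1)}\Big)a_{j-1}+\frac{cC_3}j .
\]
Hence $a_j\le\max(a_1,2cC_3)$ for all $j$. Since $V_j\ge\Delta_{j,i_0}^2$, the exponential bound follows. Summing it over the $pT$ coordinates and applying Jensen's inequality gives the bound in the maximum norm. Almost sure convergence follows from the Borel--Cantelli lemma. \qed

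\subsection{Proof of Theorem~\ref{thm:main}}

Put $J'=J-K+1$ and $n'=NJ'$. The condition on $n$ gives
\[
n-n'\le n/N+1+NK\le Cn/N,
\]
so $n'\ge n/2$ if $N_0$ is large. Let $\delta=\delta^{(n_0)}$, $\Delta=\delta_*-\delta$ and $\varepsilon=|\Delta|_\infty\le2r_0$. By Theorem~\ref{thm:rml},
\begin{equation}\label{eq:pilot}
\E\varepsilon\le C(N\log T/n)^{1/2}\le C/N .
\end{equation}

In Steps 1--5 we condition on $\delta$ and $\hat M$, which are independent of the remaining laps. For a random vector $R$, we use the conditional seminorm
\[
\langle R\rangle=\sup_{|a|=1}\{\E(a^\top R)^2\}^{1/2}.
\]
Let $\bar s$ be the average of $s(\delta_*)$ over the $n'$ laps in the batches $K,\dots,J$. Our first aim is to prove that
\begin{equation}\label{eq:aim}
\langle\hat\delta-\delta_*-M_*^{-1}\bar s\rangle^2\le C(\varepsilon+1/N)/n .
\end{equation}

\emph{Step 1: the batch scores.} Let $\hat s=\sum_t\hat\zeta_t$ be computed from one lap. Given the observations, the terms are independent. By Theorem~\ref{thm:score} and Young's convolution inequality,
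\begin{equation}\label{eq:young}
\Var(a^\top\hat s\mid Y_{1:T})\le C\sum_t\Big(\sum_i|a_i|\sigma^{|t-[i]|}\Big)^2\le C|a|^2 .
\end{equation}
By Lemma~\ref{lem:cont}, also $\|\Cov_{\delta_*}s(\delta)\|\le C$. The vectors $z^j$ are therefore independent and identically distributed, with mean $m_\delta(\Delta)$ and $\|\Cov z^j\|\le C/N$. Consequently
\[
\varsigma:=\max_i\{\E(z^j_i)^2\}^{1/2}\le C(\varepsilon+N^{-1/2}).
\]
We choose $r_0$ so small and $N_0$ so large that $C_2\varsigma\le1/4$ always holds.

\emph{Step 2: the error from sampling the tensors.} Let
\[
G_k=\frac1{J'}\sum_{j=K}^J\Gamma_k[z^j,\dots,z^{j-k+1}],\qquad
R_0=\hat\delta-\delta-\sum_{k=1}^KG_k .
\]
Given all the $z^j$, the increments of $S$ are independent and $R_0$ has mean zero. The draws $(k,w,\iota_{1:k})$ are independent of the $z^j$, and the factors in one increment come from different batches. So each increment has second moment at most $\sum_k2^k(C_2\varsigma)^{2k}\le1$. The covariance matrix of $R_0$ is diagonal, and
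\[
\langle R_0\rangle^2\le\frac1{N^2J'}=\frac1{Nn'} .
\]

\emph{Step 3: the bias.} By independence, $\E G_k=\Gamma_k[m_\delta(\Delta),\dots,m_\delta(\Delta)]$. Since $|m_\delta(\Delta)|_\infty\le\varsigma$, \eqref{eq:inverse} and \eqref{eq:local} give
\[
\Big|\sum_{k=1}^K\E G_k-\Delta\Big|_\infty\le\sum_{k>K}4^{-k}\le\frac1{nT}.
\]
The squared Euclidean norm of this vector is at most $p/n^2\le C/(Nn)$.

\emph{Step 4: the terms of order $k\ge2$.} Let $|a|=1$ and $\Phi=a^\top\Gamma_k[z^1,\dots,z^k]$. For each $l$, we can write $\Phi=b_l^\top z^l$, where $b_l$ is independent of $z^l$. A product of coordinates from $k-1$ different batches has $L^2$ norm at most $\varsigma^{k-1}$. By Minkowski's inequality and \eqref{eq:local},
\[
(\E b_{l,i'}^2)^{1/2}\le C_2^k\varsigma^{k-1}\sum_i|a_i|e^{-\alpha d(i,i')}\qquad(i'\in\mathsf I).
\]
Thus $\E|b_l|^2\le C\,C_2^{2k}\varsigma^{2k-2}$ by \eqref{eq:schur}. The Efron--Stein inequality now gives
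\[
\Var\Phi\le\sum_{l=1}^k\E\big[b_l^\top\Cov(z^l)\,b_l\big]\le\frac{Ck}N\,C_2^{2k}\varsigma^{2k-2}.
\]
Two summands of $G_k$ are independent when their indices differ by $k$ or more, so $\Var(a^\top G_k)\le(2k/J')\Var\Phi$. Summing the standard deviations, we obtain
\[
\Big\langle\sum_{k=2}^K(G_k-\E G_k)\Big\rangle\le\frac C{\sqrt{n'}}\sum_{k\ge2}k\,C_2^k\varsigma^{k-1}\le\frac{C\varsigma}{\sqrt{n'}} .
\]
Note that $\varsigma^2\le C(\varepsilon+1/N)$.

\emph{Step 5: the linear term.} Let $\bar z$ be the average of $z^K,\dots,z^J$. Then
\[
G_1-\E G_1-M_*^{-1}\bar s=M(\delta)^{-1}(\bar z-\E\bar z-\bar s)+\{M(\delta)^{-1}-M_*^{-1}\}\bar s .
\]
The vector $\bar z-\E\bar z-\bar s$ is an average of $n'$ independent centred terms, one for each lap. Each term is the sum of the centred difference $s(\delta)-s(\delta_*)$ and a particle error averaged over $N$ runs. By Lemma~\ref{lem:cont} and \eqref{eq:young}, its covariance has norm at most $C(\varepsilon+1/N)$. Moreover, $\|M(\delta)^{-1}-M_*^{-1}\|\le C\sqrt\varepsilon$ and $\langle\bar s\rangle^2\le C/n'$. Together with Steps 2--4, this proves \eqref{eq:aim}.

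\emph{Step 6: the matrix $\hat M$.} Given $\delta$, consider the matrix of averages before symmetrisation. If $d(i,j)\le\sqrt N$, the bias of entry $(i,j)$ is at most
\[
\E[w^2\mathbf 1\{\iota=j\}]/\sqrt N\le Ce^{-2\alpha d(i,j)}/\sqrt N .
\]
Otherwise it is $|M(\delta)(i,j)|\le Ce^{-\alpha d(i,j)}$. The bias therefore has spectral norm at most $C/\sqrt N$.

Each entry is an average of $n$ independent variables bounded by $\sqrt N$. By Hoeffding's inequality and a union bound, the largest squared fluctuation of an entry has mean at most $CN\log T/n$. Each row and column has at most $C\sqrt N$ entries within the band. So the mean squared norm of the fluctuation is at most $CN^2\log T/n\le C/N$.

Symmetrisation does not increase the error. The replacement by $\Id$ occurs only when the error is at least $\kappa/4$, so it multiplies the error by at most a constant. With Lemma~\ref{lem:cont} and \eqref{eq:pilot}, we obtain the unconditional bound
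\begin{equation}\label{eq:Mhat}
\E\|\hat M-M_*\|^2\le C/N .
\end{equation}

\emph{Step 7: the map.} The estimator, the oracle and both claims are equivariant under invertible linear changes of $\theta$. We may thus assume that $A$ has orthonormal columns. The spectra of $A^\top\hat MA$ and $\mathcal I$ then lie in $[\kappa/4,2\Lambda]$. Put
\[
\hat P=(A^\top\hat MA)^{-1}A^\top\hat M,\qquad P_*=\mathcal I^{-1}A^\top M_* .
\]
We have $\hat PA=\Id$, $\|\hat P\|\le C$ and $\|\hat P-P_*\|\le C\|\hat M-M_*\|$. Further,
\[
\hat\theta-\theta^\circ=\hat P\,(\hat\delta-\delta_*-M_*^{-1}\bar s)+(\hat P-P_*)M_*^{-1}\bar s+\mathcal I^{-1}A^\top(\bar s-\bar s_n).
\]
We bound the first two terms conditionally on $(\delta,\hat M)$, using \eqref{eq:aim} and $\langle\bar s\rangle^2\le C/n$, and then apply \eqref{eq:pilot} and \eqref{eq:Mhat}. In the third term, $\bar s-\bar s_n$ is centred, with covariance $(1/n'-1/n)M_*$ of norm at most $C/(Nn)$. It follows that, for every $a$,
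\[
\E\{a^\top(\hat\theta-\theta^\circ)\}^2\le\frac{C|a|^2}{Nn}\le\frac CN\,a^\top(n\mathcal I)^{-1}a .
\]
This is \eqref{eq:oracle}, and \eqref{eq:mse} follows by the triangle inequality in $L^2$.

\emph{Step 8: the cost.} There are $nT$ observations. Algorithm~1 is called at most $NnT$ times. There are at most $JpTN^2\le pNnT$ tensor draws, each of expected cost at most $\sum_k2^{-k}Ck$. Forming and testing $\hat M$ costs at most $C(n+N)T$. Between laps we keep only $\delta$, $S$, $\hat M$, the running sum for the current batch and the last $K$ vectors $z^j$. \qed

\subsection{Proof of Corollary~\ref{cor:clt}}

Put $u=A\mathcal I^{-1}a$. Then $a^\top(\theta^\circ-\theta_*)$ is the average of $n$ independent copies of $u^\top s(\delta_*)=\sum_tu^\top\zeta_t$. This sum has variance $a^\top\mathcal I^{-1}a=u^\top M_*u\ge\kappa|u|^2/2$.

Under $\delta_*$, its terms are martingale differences. By Theorem~\ref{thm:score}, they have deterministic bounds whose squares sum to at most $C|u|^2$, as in \eqref{eq:young}. Azuma's inequality then bounds the third absolute moment by $C|u|^3$. By the Berry--Esseen theorem, the standardised oracle is within Kolmogorov distance $C/\sqrt n$ of the Gaussian law.

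By \eqref{eq:oracle} and Chebyshev's inequality, the standardised difference between $\hat\theta$ and the oracle exceeds $N^{-1/3}$ in absolute value with probability at most $CN^{-1/3}$. The claim follows. \qed

\subsection{Proof of Proposition~\ref{prop:slam}}

Let $\varphi$ be the density of $W_1$, a product of two factors $\{4\cosh^2(x/2)\}^{-1}$. For real $x$ and $y$,
\[
|\cosh((x+\mathrm iy)/2)|^2\ge\cos^2(y/2)\cosh^2(x/2),
\]
and $\log\cosh$ is Lipschitz. Let $v$ range over a bounded subset of $\mathbb C^2$ on which $|\operatorname{Im}v|_\infty\le5/2$. It follows that $\varphi(x+v)/\varphi(x)$ is holomorphic in $v$ and bounded uniformly in $x\in\R^2$. For real $v$ it is also bounded away from zero.

In the free-running model, let $\nu_t(\rmd y)=\varphi(y)\,\rmd y$ and let $\mu_t$ be the law of the sensor error. Then
\[
q_t(v;x,x',y)=\varphi(y-v-x'+x)/\varphi(y),
\]
which satisfies Assumption~\ref{ass:model}. The vector $Y=Y_{1:T}$ has mean $\delta$ plus a constant, and its covariance matrix is banded with bounded entries. Hence
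\[
|a|^4=\Cov_0(a^\top Y,a^\top s(0))^2\le C'|a|^2\,a^\top M(0)a,
\]
where $C'$ depends only on the noise laws. This is Assumption~\ref{ass:info}.

In the homing model, let $\lambda_t(\rmd x',\rmd y)=\varphi(x')\,\rmd x'\,G(x',\rmd y)$. Then
\[
q_t(v;x,x',y)=\varphi(x'-\gamma f(x)+v)/\varphi(x').
\]
Assumption~\ref{ass:model} holds even when $\gamma$ is regarded as a third coordinate of each local parameter. At $\gamma=0$ the stages are independent, so $M(0)$ is block diagonal. Its blocks are equal, and they are positive definite when $G$ is informative. Lemma~\ref{lem:cont}, applied to the enlarged model, shows that $M(0)$ changes by at most $C|\gamma|^{1/2}$ in norm for small $\gamma$. This gives Assumption~\ref{ass:info}.

Finally, $G$ fails to be informative only if it maps the signed measure $a^\top\nabla\varphi(x)\,\rmd x$ to zero for some $a\ne0$. Passage to polar coordinates and convolution with a Gaussian law are both injective on finite signed measures. The range and bearing sensor is therefore informative. \qed

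\subsection{Proof of Theorem~\ref{thm:lower}}

We begin with (ii). Let $\pi_0<\pi_1$ be the probabilities with log-odds $r/2$ and $r$, and put $h=(\pi_1-\pi_0)/(n+1)$. Give the point $\pi_0+lh$ the mass $2^{-n}\binom{n+1}l$, for $0\le l\le n+1$. The even and the odd values of $l$ define two probability measures on $[\pi_0,\pi_1]$.

The difference between the integrals of a function under these measures is, up to sign, $2^{-n}$ times its $(n+1)$th finite difference with step $h$. The measures thus have the same moments up to order $n$. For some $x\in[\pi_0,\pi_1]$, their means of the logit differ by
\[
g_n=2^{-n}h^{n+1}\,|\logit^{(n+1)}(x)|\ge2^{-n}h^{n+1}\,n!\,\big\{(1-x)^{-n-1}-x^{-n-1}\big\}.
\]
The expression in braces is at least $(1-\pi_0)^{-1}-\pi_0^{-1}>0$. Also, $n!/(n+1)^{n+1}\ge e^{-n-1}/(n+1)$. Hence $g_n^2/4\ge e^{-C_rn}$ for some $C_r$.

Draw the $T$ success probabilities independently from one of the two measures. The probability of any outcome of the $n$ trials at one stage is a polynomial of degree $n$ in the success probability. So the data have the same law under both priors, and any estimator of finite risk has the same mean under both. The two prior means of $\theta^T$ differ by $Tg_n$. By Jensen's inequality, one of the two Bayes risks is at least $T^2g_n^2/4$, which proves (ii).

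For (i), take $\delta_t=r/2$ for all $t$. The maximum likelihood estimator of $\delta_t$ is the logit of the observed frequency, clipped to $[-r,r]$. This is a bounded function of the frequency, and it is smooth near $\pi_0$. A Taylor expansion shows that its bias is
\[
\frac{2\pi_0-1}{2\pi_0(1-\pi_0)\,n}+O(n^{-3/2}),
\]
the same at every stage. For $n$ above a threshold depending on $r$, the bias of $\hat\theta^T_{\mathrm{ML}}$ is thus at least a constant times $T/n$. The finitely many smaller values of $n$ are covered by (ii), after decreasing $c_r$. \qed

\end{document}
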